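# A Short Proof of the Deterministic $K$-Identification Capacity Bounds for the Slow Fading Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider deterministic $K$-identification (DKI) over the Gaussian channel with slow fading (GSF), under an average power constraint, with a fading coefficient that is bounded away from zero and known to the decoder. For $K=n^{\kappa}$ target messages, $\kappa\in[0,1)$, and codebooks of size $2^{(n\log n)R}$, Salariseddigh, Spahovic and Deppe proved that the capacity lies between $(1-\kappa)/4$ and $1+\kappa$. We give a short, self-contained proof. The code is built by one operation: append a coordinate that gives all points the same norm. Applied once to a packing of a ball, it yields every rate below $1/4$, which suffices for their theorem. Applied repeatedly, it yields every rate below $1/2$ and meets the converse. The value $1/2$, recently established for $K=1$ without fading, thus follows for every fixed $\kappa\ge 0$ from a volume comparison and one-dimensional Gaussian estimates.

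## 1 Introduction

In event-triggered wireless systems, a receiver often needs to know only whether a message of interest was sent. Ahlswede and Dueck [1] formalized this task as identification. In Ahlswede's $K$-identification problem [2], the receiver holds a set of $K$ target messages, unknown to the transmitter, and decides whether the sent message is among them.

For Gaussian channels with deterministic encoding, the number of messages grows as $2^{(n\log n)R}$ in the codeword length $n$. Salariseddigh, Pereg, Boche and Deppe [3] placed the capacity for $K=1$ between $1/4$ and $1$. Salariseddigh, Spahovic and Deppe [4, Th. 1] extended this to $K=n^\kappa$ with $\kappa\in[0,1)$. For the GSF with fading bounded away from zero and known to the decoder, they proved

$$\frac{1-\kappa}{4}\;\le\;\mathbb C_{DKI}\;\le\;1+\kappa. \tag{1}$$

Their lower bound uses a distance decoder, whose analysis involves fourth moments and two cases for the distance between faded codewords. Their upper bound compares output densities pointwise on truncated decoding sets.

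More is now known for $K=1$ without fading. Vorobyev, Deppe and Boche [5] lowered the upper bound to $1/2$. Boche, Deppe, Mahmoodi and Omidi [6] reached rate $3/8$ with layered codes and tests on one-dimensional projections of the output. Colomer, Deppe, Boche and Winter [7] reached $1/2$, and extended their construction to other channels in [8]. Huffmann and Boche [9] report the value $1/2$ also for Gaussian noise with memory, using results from lattice theory. (Our description of [9] follows its concluding summary.)

The closest work to ours is [7]. Its single-layer code [7, Th. 7] has rate $1/4$ and rests on a quoted asymptotic bound for spherical codes. Its multi-layer code places each spherical code in the subspace orthogonal to the preceding layers, and then bounds how far the inner layers disturb the outer tests. The errors of these tests decay faster than any power of $n$, so a union bound extends them to polynomial $K$. Together with [5], this is the shortest earlier route to (1) that we know, and it also leads to the value $1/2$. What we claim as new is therefore the simpler construction, and not that value.

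### 1.1 Contributions

- **One lift proves the lower bound in (1).** We pack a ball in $\mathbb R^{n-1}$ and use the last coordinate to equalize the norms. Each message is tested by a half-space. The fourth moments and the case distinction of [4] are not needed, and neither is the spherical code bound used in [7].
- **The same lift reaches the capacity.** Our tests depend only on differences of codewords, so they remain valid when a code is translated. We take many distant translates of a code and lift their union to a sphere. The old tests ignore the new coordinate and work exactly as before, while one new test separates the translates. There are no orthogonal subspaces to choose and no disturbance of projections to estimate.
- **Borrowed ideas.** Projection tests and layering come from [6, 7]. Equalizing energies by an extra coordinate is a classical device of Shannon [10]. Our contribution is to alternate it with translation, in Lemma 2. The converse is the minimum-distance argument of [3] in the sharp form of [5], and we include its short proof.

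### 1.2 Organization

Section 2 fixes the model and recalls the volume bound. Section 3 states and proves the theorem. Section 4 lists some questions that the proof does not address.

### 1.3 Notations

We write $[\![M]\!]=\{1,\dots,M\}$, and $\log$ has base $2$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\mathcal B_d(r)=\{\mathbf x\in\mathbb R^d:\|\mathbf x\|\le r\}$. A set is *$\delta$-separated* if its points have pairwise distances at least $\delta$. The letter $N$ denotes a standard normal variable. Markov's inequality for $e^{tN}$ gives $\Pr(N\ge t)\le e^{-t^2/2}$ for $t\ge0$.

## 2 System Model and Preliminaries

### 2.1 System Model

An input $\mathbf x\in\mathbb R^n$ must satisfy $\|\mathbf x\|^2\le nP$, where $P>0$. It produces the output

$$\mathbf Y=g\mathbf x+\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\sigma^2I_n),\quad\sigma>0 .$$

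The fading coefficient $g$ is constant over the block and known to the decoder. It lies in a fixed nonempty set $\mathcal G\subset\mathbb R$, which may be unbounded and may contain both signs. Put $\gamma=\inf_{g\in\mathcal G}|g|$. As in [4], the errors are measured in the worst case over $\mathcal G$, so the fading distribution plays no role.

### 2.2 DKI Coding for the GSF

**Definition 1 (DKI code).** An $(n,M,K,e_1,e_2)$ DKI code consists of codewords $\mathbf c_1,\dots,\mathbf c_M\in\mathcal B_n(\sqrt{nP})$ and measurable sets $\mathbb T_{j,g}\subset\mathbb R^n$ for $j\in[\![M]\!]$ and $g\in\mathcal G$. A receiver with target set $\mathbb K$ accepts on $\mathbb T_{\mathbb K,g}=\bigcup_{j\in\mathbb K}\mathbb T_{j,g}$. For every $\mathbb K\subset[\![M]\!]$ of size $K$, the type I and type II error probabilities must satisfy

$$
\begin{aligned}
P_{e,1}(i,\mathbb K)&=\sup_{g\in\mathcal G}\Pr\big(g\mathbf c_i+\mathbf Z\notin\mathbb T_{\mathbb K,g}\big)\le e_1 &&\text{for all } i\in\mathbb K,\\
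P_{e,2}(i,\mathbb K)&=\sup_{g\in\mathcal G}\Pr\big(g\mathbf c_i+\mathbf Z\in\mathbb T_{\mathbb K,g}\big)\le e_2 &&\text{for all } i\notin\mathbb K.
\end{aligned}
$$

Fix $\kappa\ge0$. A rate $R>0$ is *achievable* if, for all $e_1,e_2>0$ and all large $n$, such a code exists with $M=\lceil 2^{(n\log n)R}\rceil=\lceil n^{nR}\rceil$ and $K=\lceil n^\kappa\rceil$. The supremum of these rates is the capacity $\mathbb C_{DKI}$. The direction of rounding does not matter below.

Both halves of the proof use the following standard fact.

**Lemma 1 (volume bound).** For $\rho,\delta>0$, the largest size of a $\delta$-separated subset of $\mathcal B_d(\rho)$ is at least $(\rho/\delta)^d$ and at most $(1+2\rho/\delta)^d$.

*Proof.* The open balls of radius $\delta/2$ around the points of such a set are disjoint and lie in $\mathcal B_d(\rho+\delta/2)$. For a largest set, the balls of radius $\delta$ cover $\mathcal B_d(\rho)$, since an uncovered point could be added. Compare volumes in both cases. ∎

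## 3 DKI Capacity of the GSF

### 3.1 Main Results

**Theorem 1.** Consider the GSF with average power constraint $P>0$, with the fading coefficient known to the decoder, and with $\gamma>0$, that is, $0\notin\mathrm{cl}(\mathcal G)$. Let $K=\lceil n^\kappa\rceil$ for a fixed $\kappa\ge0$. Then, in the scale $M=2^{(n\log n)R}$,

$$\mathbb C_{DKI}=\tfrac12 .$$

In particular, (1) holds for every $\kappa\in[0,1)$.

*Proof.* Section 3.2 shows that every rate $0<R<1/2$ is achievable. Section 3.3 shows that no rate above $1/2$ is. ∎

### 3.2 Achievability

- **Step 1:** We build a codebook in which a few linear tests separate each codeword from all the others.
- **Step 2:** We bound the probability that the noise changes the outcome of one of these tests.

#### Codebook Construction

Call a finite set $\mathbb X\subset\mathbb R^n$ *$(m,s)$-exposed* if each $\mathbf x\in\mathbb X$ has a set $\mathbb U_{\mathbf x}$ of at most $m$ unit vectors such that

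$$\text{for every }\mathbf x'\in\mathbb X\setminus\{\mathbf x\},\ \text{ some }\mathbf u\in\mathbb U_{\mathbf x}\text{ satisfies }\ \langle\mathbf x-\mathbf x',\mathbf u\rangle\ge s. \tag{2}$$

We need an $(m,s)$-exposed set of at least $n^{nR}$ points in $\mathcal B_n(\sqrt{nP})$, where $m$ is fixed and $s$ grows as a positive power of $n$. The test vectors come from the identity

$$\Big\langle\mathbf x-\mathbf x',\frac{\mathbf x}{\rho}\Big\rangle=\frac{\|\mathbf x-\mathbf x'\|^2}{2\rho}\qquad\text{whenever }\|\mathbf x\|=\|\mathbf x'\|=\rho>0. \tag{3}$$

**One lift: $R<1/4$.** Choose $\beta\in(R,1/4)$ and put $\rho=\sqrt{nP}$. By Lemma 1, the ball $\mathcal B_{n-1}(\rho)$ contains a $\rho n^{-\beta}$-separated set of at least $n^{\beta(n-1)}$ points. This number exceeds $n^{nR}$ for large $n$. Lift each point $\mathbf w$ to

$$\Big(\mathbf w,\sqrt{\rho^2-\|\mathbf w\|^2}\Big)\in\mathbb R^n .$$

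All norms now equal $\rho$, and no distance has decreased. By (3), the lifted set is $(1,s)$-exposed with

$$s=\tfrac12\sqrt P\,n^{1/2-2\beta}. \tag{4}$$

A reader who wants only (1) may go directly to the encoding.

**Repeated lifts: $R<1/2$.** We now put a copy of a smaller code at each point of the packing before lifting.

**Lemma 2 (translate and lift).** Let $q\ge1$ be real and put $r_m=2(4q)^{m+1}$. For all integers $n>m\ge0$, the ball $\mathcal B_n(r_m)$ contains an $(m,1)$-exposed set of at least $q^{m(n-m)}$ points.

*Proof.* We use induction on $m$. For $m=0$, take $\{\mathbf 0\}$.

For $m\ge1$, put $r=r_{m-1}\ge8q$. Let $\mathbb V\subset\mathcal B_{n-1}(r)$ be $(m-1,1)$-exposed with $|\mathbb V|\ge q^{(m-1)(n-m)}$. By Lemma 1, there is a $3r$-separated set $\mathbb W\subset\mathcal B_{n-1}(3qr)$ with $|\mathbb W|\ge q^{n-1}$. For $(\mathbf w,\mathbf v)\in\mathbb W\times\mathbb V$ we have $\|\mathbf w+\mathbf v\|\le4qr=r_m$, so we may define

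$$\mathbf x=\Big(\mathbf w+\mathbf v,\ \sqrt{r_m^2-\|\mathbf w+\mathbf v\|^2}\Big),\qquad \mathbb U_{\mathbf x}=\{(\mathbf u,0):\mathbf u\in\mathbb U_{\mathbf v}\}\cup\{\mathbf x/r_m\}.$$

Let $\mathbf x'$ come from a different pair $(\mathbf w',\mathbf v')$.

- If $\mathbf w=\mathbf w'$, then $\mathbf v\ne\mathbf v'$, and $\langle\mathbf x-\mathbf x',(\mathbf u,0)\rangle=\langle\mathbf v-\mathbf v',\mathbf u\rangle\ge1$ for some $\mathbf u\in\mathbb U_{\mathbf v}$.
- If $\mathbf w\ne\mathbf w'$, then $\|\mathbf x-\mathbf x'\|\ge3r-2r=r$, and (3) gives $\langle\mathbf x-\mathbf x',\mathbf x/r_m\rangle\ge r^2/(8qr)\ge1$.

Hence different pairs give different points, and these $|\mathbb W||\mathbb V|\ge q^{m(n-m)}$ points form an $(m,1)$-exposed set. ∎

Given $0<R<1/2$, choose $m$ with $R<\frac{m}{2m+2}$, and then $\beta$ with $\frac Rm<\beta<\frac1{2m+2}$. Lemma 2 with $q=n^\beta$ gives at least $n^{\beta m(n-m)}$ points, which exceeds $n^{nR}$ for large $n$. Multiply them by

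$$s=\frac{\sqrt{nP}}{r_m}=\frac{\sqrt P}{2\cdot4^{m+1}}\;n^{1/2-(m+1)\beta}. \tag{5}$$

The result is an $(m,s)$-exposed subset of $\mathcal B_n(\sqrt{nP})$, and the exponent of $n$ in (5) is positive.

#### Encoding

Let $\mathbf c_1,\dots,\mathbf c_M$ be any $M=\lceil n^{nR}\rceil$ distinct points of the exposed set. Message $i$ is sent as $\mathbf c_i$.

#### Decoding

For $j\in[\![M]\!]$ and $g\in\mathcal G$, put

$$\mathbb T_{j,g}=\big\{\mathbf y\in\mathbb R^n:\ \langle\mathbf y/g-\mathbf c_j,\mathbf u\rangle>-s/2\ \text{ for all }\mathbf u\in\mathbb U_{\mathbf c_j}\big\}.$$

#### Error Analysis

Suppose that $i$ is sent, so that $\mathbf Y/g=\mathbf c_i+\mathbf Z/g$. For a unit vector $\mathbf u$, the variable $\langle\mathbf Z/g,\mathbf u\rangle$ is centered normal with variance at most $\sigma^2/\gamma^2$. For every $g\in\mathcal G$, each of the events $\langle\mathbf Z/g,\mathbf u\rangle\ge s/2$ and $\langle\mathbf Z/g,\mathbf u\rangle\le-s/2$ therefore has probability at most

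$$\varepsilon_n=\exp\Big(-\frac{\gamma^2s^2}{8\sigma^2}\Big). \tag{6}$$

*Type I.* Let $i\in\mathbb K$. An error requires $\mathbf Y\notin\mathbb T_{i,g}$, that is, $\langle\mathbf Z/g,\mathbf u\rangle\le-s/2$ for some $\mathbf u\in\mathbb U_{\mathbf c_i}$. Hence $P_{e,1}(i,\mathbb K)\le m\varepsilon_n$.

*Type II.* Let $i\notin\mathbb K$. For each $j\in\mathbb K$, (2) provides $\mathbf u\in\mathbb U_{\mathbf c_j}$ with $\langle\mathbf c_j-\mathbf c_i,\mathbf u\rangle\ge s$. The event $\mathbf Y\in\mathbb T_{j,g}$ then requires $\langle\mathbf Z/g,\mathbf u\rangle>s/2$. Hence $P_{e,2}(i,\mathbb K)\le K\varepsilon_n$.

By (4) or (5), $s$ grows as a positive power of $n$, while $m$ is fixed and $K=\lceil n^\kappa\rceil$. Both error bounds tend to zero, uniformly in $i$ and $\mathbb K$, so $R$ is achievable. ∎

**Remark 1.** Replacing (6) by Chebyshev's inequality in the one-lift code gives $P_{e,2}\le4K\sigma^2/(\gamma s)^2=O(n^{\kappa-1+4\beta})$. This vanishes for $\beta<(1-\kappa)/4$, which is exactly the lower bound in (1). The loss in $\kappa$ thus comes from the choice of tail estimate.

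### 3.3 Converse Proof

- **Step 1:** Small errors force a constant minimum distance between codewords.
- **Step 2:** Lemma 1 turns this distance into a bound on $M$.

**Lemma 3.** Fix $g\in\mathcal G$. In an $(n,M,K,\frac14,\frac14)$ DKI code with $1\le K<M$, all $i\ne j$ satisfy $\|\mathbf c_i-\mathbf c_j\|\ge\sigma/|g|$.

*Proof.* Since $K<M$, some target set $\mathbb K$ contains $i$ but not $j$. Let $f_i$ and $f_j$ be the densities of $g\mathbf c_i+\mathbf Z$ and $g\mathbf c_j+\mathbf Z$, and put $a=|g|\,\|\mathbf c_i-\mathbf c_j\|/(2\sigma)$. Then

$$\frac12\ \overset{(a)}{\le}\ \int_{\mathbb T_{\mathbb K,g}}(f_i-f_j)\ \le\ \int_{\{f_i>f_j\}}(f_i-f_j)\ \overset{(b)}{=}\ \Pr(N<a)-\Pr(N<-a)\ \overset{(c)}{\le}\ a .$$

Here $(a)$ combines the two error bounds, and in particular shows that $\mathbf c_i\ne\mathbf c_j$. For $(b)$, the set $\{f_i>f_j\}$ is the half-space of points nearer to $g\mathbf c_i$ than to $g\mathbf c_j$, and its boundary is at distance $a\sigma$ from both. Step $(c)$ holds because the density of $N$ is below $1/2$. The inequality $a\ge1/2$ is the claim. ∎

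Let $R>0$ be achievable and fix one $g\in\mathcal G$. For all large $n$, there is a code with $e_1=e_2=1/4$ and $M=\lceil n^{nR}\rceil>K$. Lemmas 3 and 1 give

$$n^{nR}\le M\le\Big(1+\frac{2|g|\sqrt{nP}}{\sigma}\Big)^{n}.$$

Thus $n^R=O(\sqrt n)$, and so $R\le1/2$. ∎

## 4 Summary and Future Directions

For the GSF with an average power constraint, with fading bounded away from zero and known to the decoder, the bounds (1) follow from one lifted packing and a comparison of two Gaussian laws. Repeating the lift shows that the DKI capacity is $1/2$ for $K=\lceil n^\kappa\rceil$ and every fixed $\kappa\ge0$. The number of targets enters only through the union bound $K\varepsilon_n$ and the condition $K<M$.

The following questions are not treated here.

- **Larger target sets.** The proof applies unchanged whenever $\log K\le n^{o(1)}$. When $\log K$ is a power of $n$, the requirement $K\varepsilon_n\to0$ forces a larger $s$, and our two bounds no longer meet.
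- **Peak constraints.** An appended coordinate can be of order $\sqrt n$, so the code as given need not satisfy a peak constraint.
- **Explicit codes.** The packings supplied by Lemma 1 are the only non-explicit ingredient. It would be useful to replace them by packings with efficient encoders.
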